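# Stochastic Approximation of Particle Systems with Measurable Interactions, Uniformly in the Number of Particles

Claude

*Autonomous unpublished manuscript*

## Abstract

Karimi, Hsieh and Krause proved that noisy and biased discretizations of an interacting particle system track its continuous-time flow. Their theorem needs Lipschitz coefficients and treats one particle number $N$ at a time. We allow the drift to contain, in addition, a geometrically convergent series of bounded Borel many-body interactions. Such a drift need not be continuous in the position or in the measure. When this part is present, the injected Gaussian noise must be additive, nondegenerate, and independent of the current perturbation.

On every finite time window, the mean-square tracking error per particle is $O(\text{step-size}+\text{bias}^2)$, with a constant independent of $N$. This assumes bounded second moments of the iterates and bounded moments of some order $p>2$ of the gradient noise; $p=2$ costs a logarithm. The order is optimal. We deduce the pseudotrajectory and limit-set theorems for arbitrary vanishing, nonsummable step-sizes. We also obtain a last-iterate bound, uniform in time and width, for Langevin training of regularized two-layer networks with a bounded Lipschitz activation, bounded data, and square or logistic loss.

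## 1 Introduction

A particle algorithm differs from its continuous-time model through its step-size, its gradient noise and its bias. The main theorem of Karimi, Hsieh and Krause [1] says that these differences disappear asymptotically. The law of the iterates is a Wasserstein asymptotic pseudotrajectory of the $N$-particle flow, and dynamical systems theory then describes its limit-set.

That theorem assumes that the drift is Lipschitz in the position and in the measure. This excludes networks with nonsmooth activations on finite data, interactions through ranks, and interactions with a sharp cutoff. Known regularization-by-noise estimates can be applied in $\mathbb R^{Nd}$, but their constants depend on $N$. We therefore ask:

> *Does stochastic approximation track a particle system with discontinuous interactions as accurately as one with Lipschitz interactions, however large the system is?*

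**§ Contributions.** The answer is yes for bounded Borel interactions with geometrically decaying many-body terms, provided the injected noise is additive, nondegenerate and independent of the current perturbation.

1. Theorem 1 bounds the pathwise tracking error in mean square, with a constant free of $N$. It needs no exchangeability or independence of the initial particles. It also covers the Lipschitz setting of [1], where the diffusion may be degenerate and state-dependent.
2. Theorem 2 gives the long-time conclusions for all vanishing, nonsummable step-sizes and vanishing biases, under bounded second moments or dissipativity.
3. Proposition 1 shows that the order is optimal, and that Theorem 1 fails without nondegeneracy or without independence.
4. Section 4 treats analytic functions of discontinuous statistics and two-layer networks with bounded nonsmooth activations.

**§ Related work.** Asymptotic pseudotrajectories are due to Benaïm and Hirsch [3, 4], and were brought to Wasserstein space in [1, 2]. The closest later work is by Bianchi, Hachem and Priser [5]; see also [6]. They let time and $N$ grow together, allow arbitrary vanishing steps, and prove time-averaged convergence to recurrent McKean–Vlasov laws. Their kernels are continuous and their results have no rate. They allow degenerate noise with non-Lipschitz kernels, which we do not.

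For one SDE with bounded measurable drift, the Euler scheme has strong order arbitrarily close to $1/2$ [7], and stability estimates are available [8]. The constants depend on the dimension. For particle schemes, [9] treats Hölder coefficients, and [10] treats scalar drifts that are discontinuous in the position but Lipschitz in the measure. For bounded measurable kernels, Zhang [11] studies the Euler approximation, and Hao, Röckner and Zhang [12] prove strong propagation of chaos at rate $N^{-1/2}$. Comparing the algorithm and the flow through their mean-field limit does not give Theorem 1, because the term $N^{-1/2}$ does not vanish with the step-size. The recent analysis [13] of Langevin algorithms with discontinuous gradients assumes a one-sided Lipschitz condition.

To our knowledge, neither the $N$-uniform tracking bound nor the $N$-uniform Lipschitz bound (2) for the flow was known for measurable interactions, even pairwise ones.

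## 2 Background

For $x=(x^1,\dots,x^N)\in(\mathbb R^d)^N$, write $\mu_x=\frac1N\sum_i\delta_{x^i}$ and $\|x\|^2=\frac1N\sum_i|x^i|^2$. The particle system is

$$dY^i_t=b(Y^i_t,\mu_{Y_t})\,dt+\sigma(Y^i_t,\mu_{Y_t})\,dW^i_t,\qquad i\in[N],\tag{Sys}$$

with independent Brownian motions $W^i$. We write $\boldsymbol b$ and $\boldsymbol\sigma$ for the aggregated coefficients. Under the assumptions below, (Sys) has a unique strong solution. For measurable drift this follows from the Zvonkin–Veretennikov theorem [14] and localization.

The flow $\Phi_t$ maps $\operatorname{law}(Y_0)$ to $\operatorname{law}(Y_t)$. Wasserstein distances $\mathcal W_p$ use the unnormalized Euclidean norm. A process $X$ is a *Wasserstein asymptotic pseudotrajectory* (WAPT) if, for every $T$,

$$\lim_{t\to\infty}\sup_{s\le T}\mathcal W_2\big(\operatorname{law}X_{t+s},\Phi_s\operatorname{law}X_t\big)=0.$$

A nonempty compact invariant set is *internally chain-transitive* (ICT) if any two of its points can be joined, within the set, by arbitrarily long orbit segments separated by arbitrarily small jumps. The limit-set of a precompact asymptotic pseudotrajectory of a continuous semiflow on a metric space is ICT [4, Theorem 5.7].

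## 3 Dynamics of Algorithms with Measurable Interactions

### 3.1 The algorithmic template

Let $\gamma_k\in(0,1]$ be deterministic, with $\tau_k=\sum_{j\le k}\gamma_j\to\infty$. The template of [1] is

$$x_{k+1}=x_k+\gamma_{k+1}\{\boldsymbol b(x_k)+P_{k+1}\}+\boldsymbol\sigma(x_k)(W_{\tau_{k+1}}-W_{\tau_k}),\tag{SAA}$$

where $P_k=U_k+\varepsilon_k$ is the sum of a noise and a bias. The variables $x_0,U_k,\varepsilon_k$ are square-integrable. There is a filtration $(\mathcal F_k)$ such that:

- $x_k,U_k,\varepsilon_k$ and $(W_s)_{s\le\tau_k}$ are $\mathcal F_k$-measurable;
- the increments of $W$ after $\tau_k$ are independent of $\mathcal F_k$;
- $\mathbb E[U_{k+1}\mid\mathcal F_k]=0$.

The perturbations may be arbitrarily correlated across particles. For $t\in[\tau_k,\tau_{k+1}]$ we interpolate by

$$X_t=x_k+(t-\tau_k)\{\boldsymbol b(x_k)+P_{k+1}\}+\boldsymbol\sigma(x_k)(W_t-W_{\tau_k}).$$

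The interpolation in [1] uses a conditional expectation of $P_{k+1}$. The two differ in $L^2$ by at most $\gamma_{k+1}\|P_{k+1}\|_{L^2}$.

### 3.2 Assumptions

**Assumption 1 (Coefficients).** The drift has the form

$$b(x,\mu)=b_0(x,\mu)+\sum_{r\ge1}\int K_r(x,y_1,\dots,y_r)\,\mu(dy_1)\cdots\mu(dy_r).$$

The kernels $K_r$ are Borel, and $M_r=\sup|K_r|$ satisfies $\sum_re^{ar}M_r\le M$ for some $a,M>0$. Moreover,

$$|b_0(x,\mu)-b_0(y,\nu)|+\|\sigma(x,\mu)-\sigma(y,\nu)\|_F\le L\big(|x-y|+\mathcal W_2(\mu,\nu)\big).$$

**Assumption 2 (Injected noise).** One of the following holds.

- **(S)** All $K_r$ vanish.
- **(R)** $\sigma$ is a constant invertible matrix, and the increments of $W$ after $\tau_k$ are independent of $(\mathcal F_k,U_{k+1},\varepsilon_{k+1})$ for every $k$.

Case (S) contains the setting of [1]. In case (R), the Gaussian variable is drawn after the gradient estimate is formed. This holds for minibatch methods, but generally not for implicit schemes.

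**Assumption 3 (Steps, noise and bias).** We have $\gamma_k\to0$, and for some $V$ and some $\delta_k\to0$,

$$\mathbb E\|U_{k+1}\|^2\le V(1+\mathbb E\|x_k\|^2),\qquad \mathbb E\|\varepsilon_{k+1}\|^2\le\delta_{k+1}(1+\mathbb E\|x_k\|^2).$$

Constants $C$ may depend on $d,T,b_0,\sigma,a,M$ and on the bounds and sequences in the hypotheses in force. **They do not depend on $N$.**

### 3.3 Main results

Put $\Lambda_\gamma(r)=r^2\log(e+\min\{r,1/\gamma\})$. For a configuration $U$, put $\Lambda_\gamma(U)=\frac1N\sum_i\Lambda_\gamma(|U^i|)$. Note that $\Lambda_\gamma(r)\le r^2\log(e+1/\gamma)$, and $\Lambda_\gamma(r)\le C_p(1+r^p)$ for every $p>2$.

**Theorem 1.** *Suppose Assumptions 1 and 2 hold. Fix $k$ and $T>0$. Let $\mathcal J=\{j\ge k:\tau_j<\tau_k+T\}$ and $\gamma=\max_{j\in\mathcal J}\gamma_{j+1}$. Let $Y$ solve (Sys) from an $\mathcal F_k$-measurable, square-integrable value at time $\tau_k$. Then*

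$$
\begin{aligned}
\frac1N\sum_i\mathbb E\sup_{\tau_k\le t\le\tau_k+T}|X^i_t-Y^i_t|^2\le C\Big[&\mathbb E\|x_k-Y_{\tau_k}\|^2+\gamma+\gamma\,\mathbb E\|x_k\|^2\\
&+\sum_{j\in\mathcal J}\gamma_{j+1}\,\mathbb E\big(\gamma\Lambda_\gamma(U_{j+1})+\|\varepsilon_{j+1}\|^2\big)\Big].
\end{aligned}\tag{1}
$$

*In case (S), $\Lambda_\gamma(U)$ can be replaced by $\|U\|^2$. If in that case $\sigma$ is bounded, $\gamma\mathbb E\|x_k\|^2$ can be replaced by $\gamma^2\mathbb E\|x_k\|^2$.*

*In both cases, solutions of (Sys) with the same noise and initial points $y,y'$ satisfy*

$$\mathbb E\sup_{t\le T}\|Y_t-Y'_t\|^2\le C\|y-y'\|^2.\tag{2}$$

Under the hypotheses of [1], $\sigma$ is bounded, the steps decrease, and the noise has bounded second moments. Also $\mathbb E\|x_k\|^2=O(1/\gamma_{k+1})$ and $\mathbb E\|\varepsilon_k\|^2=O(\gamma_k)$, by [1, Lemma B.1] and its proof. For $Y_{\tau_k}=x_k$ our bound is then $O(\gamma_{k+1})$, so Theorem 1 contains the WAPT statement of [1].

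**Theorem 2.** *Suppose Assumptions 1–3 hold.*

*(i) If $\sup_k\mathbb E\|x_k\|^2\le\bar m<\infty$, then $X$ is a WAPT uniformly in $N$: for $t\in[\tau_k,\tau_{k+1})$,*

$$\sup_{s\le T}\frac1N\mathcal W_2^2\big(\operatorname{law}X_{t+s},\Phi_s\operatorname{law}X_t\big)\le C\sup_{j>k}\big(\gamma_j\log(e/\gamma_j)+\delta_j\big).$$

*For $1\le p<2$, the sequence $\operatorname{law}(x_k)$ is $\mathcal W_p$-precompact and its limit-set is ICT.*

*(ii) Suppose $\sigma$ is bounded and $\frac1N\langle x,\boldsymbol b(x)\rangle\le-\alpha\|x\|^2+\alpha'$ with $\alpha>0$. Then $\sup_k\mathbb E\|x_k\|^2\le C(1+\mathbb E\|x_0\|^2)$, and (i) also holds for $p=2$. If moreover $\sigma$ is constant and invertible, then $\operatorname{law}(x_k)$ converges in $\mathcal W_2$ to the unique invariant law of (Sys).*

*(iii) Suppose, in addition to the first two conditions in (ii), that:*

- *an invariant law $\pi^N$ with finite second moment satisfies $\mathcal W_2(\Phi_t\nu,\pi^N)\le\frac12\mathcal W_2(\nu,\pi^N)$ for all $\nu$ and $t\ge T_0$;*
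- *$\gamma_k=ck^{-\theta}$ with $0<\theta<1$, and $\delta_k\le V\gamma_k$;*
- *$\mathbb E\|x_0\|^2\le V$ and $\sup_k\frac1N\sum_i\mathbb E|U_k^i|^p\le V$ for some $p>2$.*

*Then $\frac1N\mathcal W_2^2(\operatorname{law}x_k,\pi^N)\le C\gamma_k$ for all $k\ge1$.*

**Proposition 1.** *Take $d=1$, $T=1$, $x_0=Y_0=0$ and constant steps $\gamma=1/n$.*

*(i) With $\sigma=1$ and $P=0$, the supremum of $\mathbb E\|X_1-Y_1\|^2$ over drifts given by one kernel $|K_1|\le1$ is at least $\gamma(1-\gamma)/2$. A bias of size $\sqrt\gamma$ can give $\frac1N\mathcal W_2^2(\operatorname{law}X_1,\operatorname{law}Y_1)=\gamma$.*

*(ii) If either invertibility or independence is dropped from (R), this last quantity can be at least $1$ for every $n$, with $U=0$ and $|\varepsilon^i_k|\le\gamma$.*

**§ Idea of the proof.** Case (S) is a routine Grönwall argument. For (R) we use the Zvonkin, or Itô–Tanaka, method [14, 15], which trades a rough drift for the solution of a parabolic equation. We solve such equations only for small clusters of particles. Removing a two-body interaction leaves a three-body remainder, which is removed in turn, in the spirit of Lanford's series [16].

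For pairwise kernels, the $n$-th step costs a factor $\sqrt n$, because the gradient estimate for the diffusion is dimension-free. Time integration on a window of length $h$ gains $\sqrt{h/n}$. The series therefore converges for an $h$ independent of $N$. It remains to prove estimates on each cluster whose constants grow slowly enough with its size.

## 4 Applications

### 4.1 Nonlinear and rank-based interactions

**Corollary 1.** *Let $\varphi:\mathbb R^d\times\mathbb R^d\to[-1,1]$ be Borel, and let $F:[-1,1]\to\mathbb R^d$ be real-analytic on the closed interval. If $b_0$ and $\sigma$ are Lipschitz as in Assumption 1, then*

$$b(x,\mu)=b_0(x,\mu)+F\Big(\int\varphi(x,y)\,\mu(dy)\Big)$$

*satisfies Assumption 1, with $a,M$ depending only on $F$. Hence Theorem 1 applies under (R), and so does Theorem 2 under its further hypotheses.*

For $d=1$ and $\varphi(x,y)=2\cdot\mathbf 1_{y\le x}-1$, this covers rank-based diffusions with an analytic rank function.

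### 4.2 Two-layer networks with nonsmooth activations

Let the activation $\kappa$ be bounded and Lipschitz, such as a clipped ReLU. Let $\kappa'$ be any bounded Borel version of its derivative. The data $(z,y)$ have a law with bounded support, possibly finite. The loss $\ell(s,y)$ is $\frac12(s-y)^2$, or $\log(1+e^{-ys})$ with $y=\pm1$. For $\lambda>0$, set

$$g_\mu(z)=\int\kappa(\langle z,x\rangle)\,\mu(dx),\qquad \mathcal R(\mu)=\mathbb E\,\ell(g_\mu(z),y),$$

$$b(x,\mu)=-\lambda x-\mathbb E\big[\partial_s\ell(g_\mu(z),y)\,\kappa'(\langle z,x\rangle)\,z\big].$$

Run (SAA) with a scalar $\sigma>0$, replacing the expectation in $b$ by an average over a fresh independent minibatch. Let $\mu_*$ minimize $\mathcal R(\mu)+\frac\lambda2\int|x|^2d\mu+\frac{\sigma^2}2\int\log\mu\,d\mu$.

**Corollary 2.** *Let $\gamma_k=ck^{-\theta}$ with $0<c\le1$ and $0<\theta<1$, and let $\mathbb E\|x_0\|^2\le V$. For all $k,N\ge1$ and every batch size,*

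$$\frac1N\mathcal W_2^2\big(\operatorname{law}x_k,\mu_*^{\otimes N}\big)\le C\Big(\gamma_k+\frac1N\Big).$$

The mixing input is the uniform log-Sobolev inequality of Chewi, Nitanda and Zhang [20]. Theorem 1 controls the discretization without any continuity of $\kappa'$.

## 5 Conclusion

Under (R), continuity of the interaction is unnecessary for tracking at the optimal order, uniformly in $N$. We do not treat unbounded singular kernels, or measurable interactions together with state-dependent noise. We also do not know whether the logarithm is needed when the gradient noise has only two moments.

## References

1. M. R. Karimi, Y.-P. Hsieh, A. Krause. Stochastic approximation algorithms for systems of interacting particles. NeurIPS, 2023.
2. M. R. Karimi, Y.-P. Hsieh, A. Krause. A dynamical system view of Langevin-based non-convex sampling. NeurIPS, 2023.
3. M. Benaïm, M. W. Hirsch. Asymptotic pseudotrajectories and chain recurrent flows, with applications. J. Dynam. Differential Equations, 1996.
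4. M. Benaïm. Dynamics of stochastic approximation algorithms. Séminaire de Probabilités XXXIII, 1999.
5. P. Bianchi, W. Hachem, V. Priser. Long run convergence of discrete-time interacting particle systems of the McKean–Vlasov type. arXiv:2403.17472.
6. V. Priser, P. Bianchi, A. Salim. Long-time asymptotics of noisy SVGD outside the population limit. arXiv:2406.11929.
7. K. Dareiotis, M. Gerencsér, K. Lê. Quantifying a convergence theorem of Gyöngy and Krylov. arXiv:2101.12185.
8. L. Galeati, C. Ling. Stability estimates for singular SDEs and applications. arXiv:2208.03670.
9. J. Bao, X. Huang. Approximations of McKean–Vlasov SDEs with irregular coefficients. arXiv:1905.08522.
10. G. Leobacher, C. Reisinger, W. Stockinger. Well-posedness and numerical schemes for one-dimensional McKean–Vlasov equations and interacting particle systems with discontinuous drift. arXiv:2006.14892.
11. X. Zhang. A discretized version of Krylov's estimate and its applications. Electron. J. Probab., 2019.
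12. Z. Hao, M. Röckner, X. Zhang. Strong convergence of propagation of chaos for McKean–Vlasov SDEs with singular interactions. arXiv:2204.07952.
13. Y. Ding, S. Sabanis, Y. Zhang. Non-asymptotic analysis of SGLD with discontinuous stochastic gradients: a new route to portfolio CVaR minimization. arXiv:2611.00578.
14. A. Yu. Veretennikov. On strong solutions and explicit formulas for solutions of stochastic integral equations. Mat. Sb., 1980.
15. F. Flandoli, M. Gubinelli, E. Priola. Well-posedness of the transport equation by stochastic perturbation. Invent. Math., 2010.
16. O. E. Lanford. Time evolution of large classical systems. Lecture Notes in Physics 38, 1975.
17. N. V. Krylov. *Controlled Diffusion Processes*. Springer, 1980.
18. H. Föllmer. Time reversal on Wiener space. Lecture Notes in Mathematics 1158, 1986.
19. Ş. Nacu, Y. Peres. Fast simulation of new coins from old. Ann. Appl. Probab., 2005.
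20. S. Chewi, A. Nitanda, M. S. Zhang. Uniform-in-$N$ log-Sobolev inequality for the mean-field Langevin dynamics with convex energy. arXiv:2409.10440.
21. M. Röckner, F.-Y. Wang. Log-Harnack inequality for stochastic differential equations in Hilbert spaces and its consequences. Infin. Dimens. Anal. Quantum Probab. Relat. Top., 2010.
22. A. Nitanda. Improved particle approximation error for mean field neural networks. NeurIPS, 2024.
23. S. P. Meyn, R. L. Tweedie. Stability of Markovian processes III. Adv. Appl. Probab., 1993.

## A From the Mean-field Drift to the Particle Drift

Write $\boldsymbol b=B+R$, where $B^i(x)=b_0(x^i,\mu_x)$. Since $\mathcal W_2(\mu_x,\mu_y)\le\|x-y\|$,

$$|B^i(x)-B^i(y)|\le L(|x^i-y^i|+\|x-y\|),\qquad |R^i(x)|\le M.\tag{A.1}$$

In particular, $\|B(x)-B(y)\|\le2L\|x-y\|$. The same Lipschitz bounds hold for $\boldsymbol\sigma$.

**§ Clusters.** A *block* is a tuple $J\in[N]^r$ with $r\ge1$. Its weight is $p_J=M_rN^{-r}$. Put $\hat K(x^l,x^J)=K_r(x^l,x^J)/M_r$, omitting lengths with $M_r=0$. Then

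$$R^l(x)=\sum_Jp_J\hat K(x^l,x^J),\qquad|\hat K|\le1.$$

A *cluster* with root $i$ and depth $n\ge1$ is a list $I=(i,J_1,\dots,J_n)$. Its size is $|I|=1+\sum_j|J_j|$ and its weight is $p_I=\prod_jp_{J_j}$. Let $\mathcal C_i$ be the set of clusters with root $i$. Sums over $l\in I$, and vectors such as $x^I$, refer to the distinct particles in $I$.

Fix $h\le\min(1,1/L)$ and a continuous field $\beta_t(x)$ on $[0,h]\times\mathbb R^d$ that is $L$-Lipschitz in $x$. We let it act particle by particle. Let $Q_{t,s}$ be the transition operators of independent particles solving $dZ=\beta_t(Z)dt+dW$. Define recursively

$$f_{(i,J)}(t,x)=\hat K(x^i,x^J),\qquad u_I(t,\cdot)=\int_t^hQ_{t,s}f_I(s,\cdot)\,ds,$$

$$f_{(I,J)}(t,x)=\sum_{l\in I}\nabla_lu_I(t,x)\,\hat K(x^l,x^J).$$

These $\mathbb R^d$-valued functions depend only on the particles in their cluster. Jacobians are measured in operator norm.

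**Lemma A.1.** *Let $q=\sqrt{8\pi h/a}$ and assume $qM\le\frac12$. For $I$ of depth $n$, put $c_I=q^{n-1}e^{a|I|/2}$ and $w_I=p_Ic_Ie^{a|I|/2}$.*

1. *We have $|f_I|\le c_I$ and $|\nabla u_I|\le4\sqrt h\,c_I$.*
2. *For numbers $z_1,\dots,z_N\ge0$ with mean $\bar z$,*
$$\sum_{I\in\mathcal C_i}w_I\le2e^aM,\qquad\frac1N\sum_i\sum_{I\in\mathcal C_i}\frac{w_I}{|I|}\sum_{l\in I}z_l\le2e^aM\bar z.$$
3. *At every $(t,x)$, we have $R^i=\sum_{I\in\mathcal C_i}p_I\,(f_I-\nabla u_I\,R)$.*

*Proof.* 1. Lemma B.1(a) gives $|\nabla Q_{t,s}f|\le2(s-t)^{-1/2}\sup|f|$. By Cauchy–Schwarz, $|f_{(I,J)}|\le\sqrt{|I|}\,|\nabla u_I|$. Induction on the depth, using the beta integral, yields

$$|f_I(t,x)|\le\frac{\big(4\pi|I|(h-t)\big)^{(n-1)/2}}{\Gamma((n+1)/2)}.$$

Now use $z^s\le e^z\Gamma(s+1)$ with $z=a|I|/2$ and $s=(n-1)/2$. This gives $|f_I|\le c_I$, and the gradient bound follows by integration.

2. The first sum is at most $e^a\sum_{n\ge1}q^{n-1}M^n\le2e^aM$. For the second, fix the block lengths. The weight $w_I$ is then constant, and after averaging over the root, each of the $|I|$ entries is uniform on $[N]$. So $\sum_{l\in I}z_l$ has average at most $|I|\bar z$.

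3. The sum of $p_If_I$ over depth one is $R^i$. The sum of $p_I\nabla u_IR$ over depth $n$ equals the sum of $p_If_I$ over depth $n+1$. The series converges absolutely by items 1 and 2, and it telescopes. ∎

## B The Main Theorems

### B.1 Proof of Theorem 1

We first record moment bounds and settle case (S). For (R), we localize in time, estimate one cluster, sum over clusters, and join the time intervals.

Shift indices so that $k=0$. For $s\in[\tau_j,\tau_{j+1})$ put

$$\bar s=\tau_j,\quad\bar X_s=x_j,\quad U_s=U_{j+1},\quad\varepsilon_s=\varepsilon_{j+1},\quad v_s=\boldsymbol b(\bar X_s)+U_s+\varepsilon_s.$$

Let $D=X-Y$.

**§ Moment bounds.** Set $\Sigma=1+\mathbb E\|x_0\|^2+\sum_{j\in\mathcal J}\gamma_{j+1}\mathbb E\|P_{j+1}\|^2$. By (A.1), the coefficients have linear growth in $\|\cdot\|$, uniformly in $N$. Sum (SAA) and apply Cauchy–Schwarz, Itô's isometry and the discrete Grönwall inequality. This gives

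$$\max_{j\in\mathcal J}\mathbb E\|x_{j+1}\|^2+\mathbb E\int_0^T\|v_s\|^2ds\le C\Sigma,\qquad\mathbb E\int_0^T\|X_s-\bar X_s\|^2ds\le C\gamma\Sigma.\tag{B.1}$$

For bounded $\sigma$, the last bound improves to $C(\gamma+\gamma^2\Sigma)$.

**§ The Lipschitz case.** Under (S),

$$D_t=D_0+\int_0^t\big(B(\bar X)-B(Y)+U+\varepsilon\big)ds+\int_0^t\big(\boldsymbol\sigma(\bar X)-\boldsymbol\sigma(Y)\big)dW.$$

The integral of $U$ linearly interpolates a discrete martingale. Doob's inequality, (A.1) and Grönwall's lemma bound the left side of (1) by

$$C\,\mathbb E\Big[\|D_0\|^2+\int_0^T\big(\|X-\bar X\|^2+\|\varepsilon\|^2\big)ds+\sum_{j\in\mathcal J}\gamma_{j+1}^2\|U_{j+1}\|^2\Big].$$

With (B.1), this proves (1) and its two refinements.

**§ Localization.** Now assume (R). A linear change of variables makes $\sigma$ the identity. For $t\in[\tau_j,\tau_{j+1})$, let $\mathcal G_t$ be generated by $\mathcal F_j$, $U_{j+1}$, $\varepsilon_{j+1}$ and $(W_s)_{s\le t}$. Then $W$ is a $(\mathcal G_t)$-Brownian motion, and $dX=v\,dt+dW$ with $v$ adapted.

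Let $h>0$ be small, to be fixed independently of $N$. Until it is fixed, constants do not depend on $h$. Define $\rho_0=0$ and

$$\rho_{n+1}=(\rho_n+h)\wedge\inf\{t>\rho_n:\|W_t-W_{\rho_n}\|=1\}.$$

Consider one interval $[\rho,\rho']=[\rho_n\wedge T,\rho_{n+1}\wedge T]$, and write $\mathbb E'$ for expectation given $\mathcal G_\rho$.

Let $\dot\phi=B(\phi)$ with $\phi_\rho=Y_\rho$, and put $\beta_t=b_0(\cdot,\mu_{\phi_t})$. Build $f_I,u_I$ from this field on $[\rho,\rho+h]$. They are deterministic given $\mathcal G_\rho$. On $[\rho,\rho']$, Grönwall's lemma gives $\|Y-\phi\|\le(1+Mh)e^{2Lh}\le3$. Hence

$$A_s:=B(Y_s)-\beta_s(Y_s)\quad\text{satisfies}\quad|A^l_s|\le3L\text{ for every }l.$$

Define

$$e^l_s=|X^l_s-\bar X^l_s|^2+\gamma|v_s^l|^2+\gamma\Lambda_\gamma(|U_s^l|)+|\varepsilon_s^l|^2,$$

$$z_l=h\,\mathbb E'\sup_{[\rho,\rho']}|D^l|^2+\gamma+\mathbb E'\int_\rho^{\rho'}e^l_s\,ds,$$

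and let $\bar e_s,\bar z$ be their means over $l$.

The contribution of the measurable part to $D^i$ is

$$\Xi^i_t=\int_\rho^t\big(R^i(\bar X_s)-R^i(Y_s)\big)ds,\qquad|\Xi^i_t|\le2Mh\le1.$$

By Lemma A.1(3), $\Xi^i=\sum_{I\in\mathcal C_i}p_IT_I$, where

$$T_I(t)=\int_\rho^t\big[(f_I-\nabla u_IR)(s,\bar X_s)-(f_I-\nabla u_IR)(s,Y_s)\big]ds.$$

**§ One cluster.** Drop the subscript $I$ on $f$ and $u$, and suppress the time argument. Itô's formula for $u(X)$ and $u(Y)$ gives $T_I=T^1+\dots+T^6$, where

$$
\begin{aligned}
T^1&=\int_\rho^t\big(f(\bar X)-f(X)\big)ds,\\
T^2&=-\big[u(X)-u(Y)\big]_\rho^t,\\
T^3&=\int_\rho^t\big(\nabla u(X)-\nabla u(Y)\big)(dW+A\,ds),\\
T^4&=\int_\rho^t\big(\nabla u(X)-\nabla u(\bar X)\big)R(\bar X)\,ds,\\
T^5&=\int_\rho^t\nabla u(X)\big(B(\bar X)-B(Y)-\beta(X)+\beta(Y)+\varepsilon\big)ds,\\
T^6&=\int_\rho^t\nabla u(X)\,U\,ds.
\end{aligned}
$$

Suprema below are over $[\rho,\rho']$. The symbol $\lesssim$ hides a factor $Cc_I^2|I|^Ce^{Ch|I|}$. For small $h$, this factor is at most $Cc_I^2e^{a|I|/2}$. We apply the lemmas of Section B.4 componentwise, in dimension $m\le d|I|$, with drifts switched off after $\rho'$ as needed.

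*Term 1.* Replacing $\bar s$ by $\bar s\vee\rho$ changes $T^1$ by at most $2c_I\gamma$. Lemma B.2 then gives

$$\mathbb E'\sup|T^1|^2\lesssim\gamma\Big(1+\mathbb E'\int_\rho^{\rho'}|v^I|^2ds\Big)\lesssim\sum_{l\in I}z_l,$$

where the hidden factor is counted once.

*Terms 2 and 5.* The bound $|\nabla u|\le4\sqrt h\,c_I$ and (A.1) give

$$\mathbb E'\sup\big(|T^2|^2+|T^5|^2\big)\lesssim\sum_{l\in I}(z_l+\bar z).$$

*Term 3.* Put

$$G_s=\sup_{x\ne Y^I_s}\frac{|\nabla u(s,x)-\nabla u(s,Y^I_s)|}{|x-Y^I_s|}.$$

Up to $\rho'$, the drift of $Y^I$ is $\beta(Y^I)$ plus a term of norm at most $(3L+M)\sqrt m$. Lemma B.1(c) therefore gives, for continuous increasing adapted $S\ge0$,

$$\mathbb E'\int_\rho^{\rho'}G_s^2S_s\,ds\lesssim h\,\mathbb E'S_{\rho'}.\tag{B.2}$$

Take $S_s=\sup_{[\rho,s]}|D^I|^2$. Doob's inequality and the bound on $A$ give $\mathbb E'\sup|T^3|^2\lesssim\sum_{l\in I}z_l$.

*Term 4.* The times with $\bar s<\rho$ contribute $\lesssim\gamma^2$ to the square. At other times, compare both gradients with $\nabla u(Y)$:

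$$|\nabla u(X_s)-\nabla u(\bar X_s)|\le G_s\Big(2|D^I_s|+\Big(\gamma\int_\rho^s|v^I|^2\Big)^{1/2}+|W^I_s-W^I_{\bar s}|\Big).$$

Recall that $|R^I|\le M\sqrt{|I|}$. Cauchy–Schwarz in time and (B.2) handle the first two summands. The squared integral of the third is at most

$$\int_\rho^{\rho'}G_s^2\,ds\cdot\int_\rho^{\rho+h}|W^I_s-W^I_{\bar s\vee\rho}|^2ds.$$

The first factor has conditional $L^2$ norm $\lesssim h$ by Lemma B.1(c). The second has conditional $L^2$ norm at most $Cm\gamma$. Thus $\mathbb E'\sup|T^4|^2\lesssim\sum_{l\in I}z_l$.

*Term 6.* On cells $[\tau_j,\tau_{j+1})$ with $\tau_j>\rho$, put

$$\hat X_s=X_s-(s-\tau_j)P_{j+1}=x_j+(s-\tau_j)\boldsymbol b(x_j)+W_s-W_{\tau_j}.$$

Elsewhere put $\hat X=X$. Let $\hat T^6$ be $T^6$ with $\hat X$ in place of $X$. Consider its increments

$$\xi_j=\mathbf 1_{\rho<\tau_j}\Big(\int_{\tau_j}^{\tau_{j+1}}\mathbf 1_{s<\rho'}\nabla u(s,\hat X_s)\,ds\Big)U_{j+1}.$$

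The coefficient of $U_{j+1}$ depends only on $\mathcal F_j$ and on the Brownian increments in the cell. Here we use that $\rho'$ is defined through $W$ alone. By (R), $\mathbb E[\xi_j\mid\mathcal F_j]=0$. This remains true after multiplication by the indicator of an event of $\mathcal G_\rho$, since its intersection with $\{\rho<\tau_j\}$ lies in $\mathcal F_j$. So Doob's inequality applies under $\mathbb E'$.

The squared integral over any part of one cell is $\lesssim\gamma\int|U^I|^2ds$, taken over that part. Applying this to the $\xi_j$ and to the two incomplete cells gives

$$\mathbb E'\sup|\hat T^6|^2\lesssim\gamma\,\mathbb E'\int_\rho^{\rho'}|U^I|^2ds\le\sum_{l\in I}z_l.$$

For the remainder, let $\omega(r)=r\log(e+1/r)$. This function is increasing, and $\omega(cr)\le c\,\omega(r)$ for $c\ge1$. Let $r=\max_{l\in I}\max(|U^l_s|,|\varepsilon^l_s|)$. Lemma B.1(b) gives

$$|\nabla u(X_s)-\nabla u(\hat X_s)|\,|U^I_s|\le Cc_I|I|^2\,r\,\omega(\gamma r).$$

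If $r\le\gamma^{-1/8}$, then $r\omega(\gamma r)\le C\sqrt\gamma$. Otherwise $r\omega(\gamma r)\le\gamma r^2\log(e+1/\gamma)\le8\gamma\Lambda_\gamma(r)$. Since also $\gamma\Lambda_\gamma(r)\le2r^2$, in all cases

$$r\,\omega(\gamma r)\le C\Big(\sqrt\gamma+\sum_{l\in I}e^l_s\Big).$$

Collecting the six terms, we obtain $\sup|T_I|\le S_I+Z_I$ with nonnegative variables satisfying

$$\mathbb E'S_I^2\le Cc_I^2e^{a|I|/2}\sum_{l\in I}(z_l+\bar z),\qquad\mathbb E'Z_I\le Cc_I|I|^2\sum_{l\in I}z_l.\tag{B.3}$$

Here $Z_I$ is the part of the last remainder that contains $\sum_l e^l$.

**§ Summing over clusters.** Put $S^i=\sum_{I\in\mathcal C_i}p_IS_I$ and $Z^i=\sum_{I\in\mathcal C_i}p_IZ_I$. By Cauchy–Schwarz,

$$(S^i)^2\le\Big(\sum_{I\in\mathcal C_i}w_I\Big)\sum_{I\in\mathcal C_i}w_I\frac{S_I^2}{c_I^2e^{a|I|}}.$$

Lemma A.1(2) and (B.3) imply $\frac1N\sum_i\mathbb E'[(S^i)^2+Z^i]\le C\bar z$.

Only a first moment of $Z^i$ is available, but this suffices because $|\Xi^i|\le1$:

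$$\sup|\Xi^i|^2\le\big(S^i+(Z^i\wedge1)\big)^2\le2(S^i)^2+2Z^i.$$

The rest of $D^i_t-D^i_\rho$ is $\int_\rho^t(B^i(\bar X)-B^i(Y)+\varepsilon^i+U^i)\,ds$. It is bounded as $T^5$ and $\hat T^6$ were, with the $i$-th coordinate projection in place of $\nabla u$. So $\Delta^2=\frac1N\sum_i\sup|D^i-D^i_\rho|^2$ satisfies

$$\mathbb E'\Delta^2\le C\bar z\le Ch\big(\|D_\rho\|^2+\mathbb E'\Delta^2\big)+C\Big(\gamma+\mathbb E'\int_\rho^{\rho'}\bar e\,ds\Big).$$

All terms are finite almost surely. Fix $h$ so small that $Ch\le1/9$ here. Then

$$\mathbb E'\Delta^2\le\tfrac18\|D_\rho\|^2+C\Big(\gamma+\mathbb E'\int_\rho^{\rho'}\bar e\,ds\Big).\tag{B.4}$$

**§ Joining the intervals.** The gap $\rho_{n+1}-\rho_n$ is independent of $\mathcal G_{\rho_n}$ and has the law of $\rho_1$. Doob's inequality gives $\mathbb P(\rho_1\le r)\le dr$ for $r<h$. Hence $\mathbb Ee^{-\lambda\rho_1}\le1/8$ for some $\lambda$ independent of $N$. In particular, $\sum_n\mathbb P(\rho_n<T)\le2e^{\lambda T}$.

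Put

$$g_n=\mathbb E\big[e^{-\lambda\rho_n}\mathbf 1_{\rho_n<T}\|D_{\rho_n}\|^2\big],\qquad E_n=\mathbb E\Big[\mathbf 1_{\rho_n<T}\Big(\gamma+\int_{\rho_n}^{\rho_{n+1}\wedge T}\bar e\,ds\Big)\Big].$$

From $\|D_{\rho'}\|^2\le2\|D_\rho\|^2+2\Delta^2$ and (B.4) we get $g_{n+1}\le\frac12g_n+CE_n$. Thus $\sum_ng_n\le2g_0+C\sum_nE_n$.

Bound each squared supremum on $[0,T]$ by the sum of those on the intervals, and use (B.4) again:

$$\frac1N\sum_i\mathbb E\sup_{[0,T]}|D^i|^2\le C\sum_n(e^{\lambda T}g_n+E_n)\le C\Big(\mathbb E\|D_0\|^2+\gamma+\mathbb E\int_0^T\bar e\,ds\Big).$$

Now (B.1) gives (1). To obtain (2) in either case, compare both solutions with the unperturbed Euler scheme started at $y$, and let its step tend to zero. ∎

### B.2 Proof of Theorem 2

**§ Pseudotrajectory and limit-set.** Start $Y$ from $x_k$ at time $\tau_k$, and apply (1) with horizon $T+1$. Both $\mathbb E\|X_t-Y_t\|^2$ and $\mathbb E\|X_{t+s}-Y_{t+s}\|^2$ obey the bound in (i). By (2), $\Phi_s$ is $C$-Lipschitz in $\mathcal W_p$ for $1\le p\le2$ and $s\le T$. The triangle inequality gives the stated estimate.

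Linear growth gives continuity of $\Phi$ in time, so $\Phi$ is a continuous semiflow for each such $p$. Bounded second moments imply $\mathcal W_p$-precompactness for $p<2$. The laws of $X_t$ and $x_k$ have the same limit-set, since $\mathbb E\|X_t-\bar X_t\|^2\to0$. Now [4, Theorem 5.7] proves (i).

**§ Stability.** Under the conditions of (ii), Itô's formula gives

$$\mathbb E\big[\|Y_{\tau_k+s}\|^2\mid\mathcal F_k\big]\le e^{-2\alpha s}\|x_k\|^2+C.\tag{B.5}$$

Let $m_k=\mathbb E\|x_k\|^2$. Assumption 3 and Grönwall's inequality give $m_j\le C(1+m_k)$ whenever $0\le\tau_j-\tau_k\le3$. If $1\le\tau_j-\tau_k\le2$, then (1) and (B.5) give

$$\sqrt{m_j}\le(e^{-\alpha}+o(1))\sqrt{m_k}+C\qquad(k\to\infty),$$

uniformly in $N$. Iteration yields $\sup_km_k\le C(1+m_0)$.

For $\mathcal W_2$-precompactness, fix $N$ and let

$$\vartheta=\lim_{r\to\infty}\limsup_k\mathbb E\big[\|x_k\|^2\mathbf 1_{\|x_k\|>r}\big].$$

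For large $j$, choose $k$ with $1\le\tau_j-\tau_k\le2$. Then $\mathbb E\|x_j-Y_{\tau_j}\|^2\to0$. Split $\mathbb E[\|Y_{\tau_j}\|^2\mathbf 1_{\|x_j\|>r}]$ according to whether $\|x_k\|\le r'$.

On that event, $Y_{\tau_j}$ has a fourth moment bounded in terms of $r'$. Its contribution therefore vanishes as $r\to\infty$, uniformly in $j$. By (B.5), the other contribution is at most

$$e^{-2\alpha}\mathbb E\big[\|x_k\|^2\mathbf 1_{\|x_k\|>r'}\big]+C\,\mathbb P(\|x_k\|>r').$$

Let $j$, $r$ and $r'$ tend to infinity in that order. We get $\vartheta\le e^{-2\alpha}\vartheta$, so $\vartheta=0$. Thus the sequence is $\mathcal W_2$-precompact, and its limit-set is ICT.

If $\sigma$ is constant and invertible, (Sys) is strong Feller and irreducible. By (B.5) and the Foster–Lyapunov criterion [23], it has a unique invariant law $\pi^N$. Moreover, $\Phi_t\nu\to\pi^N$ in total variation, uniformly over $\nu$ with bounded second moment. Each point of the limit-set equals $\Phi_t\nu_t$ for some $\nu_t$ in that set, for every $t$. It must therefore be $\pi^N$.

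**§ Rate.** Let $d_k=N^{-1/2}\mathcal W_2(\operatorname{law}x_k,\pi^N)$. This is bounded by (ii) and (B.5). For large $k$, let $j$ be the last index with $\tau_j\le\tau_k-T_0$. Then $k-j\le(T_0+1)/\gamma_k=o(k)$, so eventually $\gamma_j\le2\gamma_k$. Theorem 1 gives $d_k\le\frac12d_j+C\sqrt{\gamma_j}$. Hence

$$d_k/\sqrt{\gamma_k}\le2^{-1/2}\,d_j/\sqrt{\gamma_j}+C,$$

and induction proves (iii). ∎

### B.3 Proof of Proposition 1

All examples have noninteracting particles, so it suffices to take $N=1$.

(i) Let $b(x)=\sin(\lambda x)$. Itô's formula for $\lambda^{-2}\sin(\lambda Y)$ shows that $Y_1-W_1\to0$ in $L^2$ as $\lambda\to\infty$. On the other hand, $X_1-W_1=\gamma\sum_{k=1}^{n-1}\sin(\lambda x_k)$. Since $|\mathbb E[e^{i\lambda x_k}\mid\mathcal F_{k-1}]|=e^{-\lambda^2\gamma/2}$, the cross moments tend to $0$ and $\mathbb E\sin^2(\lambda x_k)\to\frac12$. So the mean-square error tends to $(n-1)\gamma^2/2=\gamma(1-\gamma)/2$. For the second claim take $b=0$ and $\varepsilon_k=\sqrt\gamma$, so that $X_1=Y_1+\sqrt\gamma$.

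(ii) Take $\sigma=0$ and $b=1+\mathbf 1_{\mathbb Q}$. Any solution is strictly increasing, so it spends zero time in $\mathbb Q$, and $Y_1=1$. The Euler iterates are rational, and $X_1=2$.

Next take $\sigma=1$ and $b=\mathbf 1_{\mathbb Q}$, so that $Y=W$. After seeing the Gaussian increment, choose $\varepsilon_{k+1}\in[0,\gamma)$ so that $x_{k+1}\in\gamma^2\mathbb Z$. Then $X_1\ge W_1+1$, and the means differ by at least $1$. ∎

### B.4 Supporting Lemmas

Here $\mathsf P_r=e^{r\Delta/2}$ is the heat semigroup on $\mathbb R^m$, and constants do not depend on $m$. Differentiating the Gaussian kernel gives, in operator norm,

$$|\nabla^j\mathsf P_rF|\le Cr^{-j/2}(\mathsf P_rF^2)^{1/2},\qquad j=1,2,3.\tag{B.6}$$

Let $\beta$ be continuous on $[0,h]\times\mathbb R^m$ and $L$-Lipschitz in space. Let $Q_{t,s}$ be the transition operators of $dZ=\beta\,dt+dW$. For Borel $|f|\le1$, put $u(t)=\int_t^hQ_{t,s}f(s)\,ds$.

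We use the following classical facts. The function $u$ lies in $W^{1,2}_{p,\mathrm{loc}}$ for every finite $p>1$, has a continuous gradient, and solves $\partial_tu+\frac12\Delta u+\beta\cdot\nabla u=-f$. Krylov's version of Itô's formula [17] applies to it. By localization and Girsanov's theorem, the formula holds along any process $dZ=v\,dt+dW$ with adapted $v$ and $\int|v|^2dt<\infty$ almost surely.

**Lemma B.1.** *Let $h\le h_0$, where $h_0>0$ depends only on $L$ and a given $L'$.*

*(a) $|\nabla Q_{t,s}g|\le2(s-t)^{-1/2}\sup|g|$, and $|\nabla u|\le4\sqrt h$.*

*(b) $|\nabla u(t,x)-\nabla u(t,y)|\le C\sqrt m\,\omega(|x-y|)$, where $\omega(r)=r\log(e+1/r)$.*

*(c) Let $dZ=(\beta_s(Z)+\eta_s)ds+dW$ with $\eta$ adapted and $|\eta|\le L'\sqrt m$. Put*

$$G(s,y)=\sup_{x\ne y}\frac{|\nabla u(s,x)-\nabla u(s,y)|}{|x-y|},\qquad\mathcal A_t=\int_0^tG(s,Z_s)^2ds,\qquad\chi=Chm\,e^{Chm}.$$

*Then $\mathbb E\int_0^hS\,d\mathcal A\le\chi\,\mathbb ES_h$ for every continuous increasing adapted $S\ge0$. Moreover, $\mathbb E\mathcal A_h^2\le2\chi^2$.*

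*Proof.* **(a)** Let $r=s-t$. Take a solution started at $y$ and add a shift that decreases linearly from $x-y$ to $0$ over time $r$. The result solves the equation started at $x$ with an extra drift of size at most $(L+1/r)|x-y|$. Girsanov's theorem and Pinsker's inequality give

$$|Q_{t,s}g(x)-Q_{t,s}g(y)|\le(1+Lr)r^{-1/2}|x-y|\sup|g|.$$

This proves (a) whenever $Lh\le1$.

**(b)** Fix a starting point $(t,y)$ and relabel $t$ as $0$; this only shortens the horizon. Let $\dot\psi=\beta(\psi)$ with $\psi_0=y$, and put $\tilde u(s,x)=u(s,x+\psi_s)$ and $\tilde G(s,x)=G(s,x+\psi_s)$. Then $\partial_s\tilde u+\frac12\Delta\tilde u=-F$, where

$$F(s,x)=f(s,x+\psi_s)+\big(\beta_s(x+\psi_s)-\beta_s(\psi_s)\big)\cdot\nabla\tilde u(s,x).$$

For small $h$ we have $|F|\le1+|x|$, and Itô's formula gives $\tilde u(s)=\int_s^h\mathsf P_{r-s}F(r)\,dr$. Put $\varpi(x)=\sqrt m+|x|$ and

$$H_\delta(s,x)=\int_{s+\delta}^h\nabla^2\mathsf P_{r-s}F(r)(x)\,dr,$$

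with $H_\delta=0$ if $s+\delta\ge h$.

For $0<|z|\le1$, split the integral for $\nabla\tilde u$ at $r-s=|z|^2$. On the first part use (B.6) with $j=1$. On the second use Taylor's formula and (B.6) with $j=3$. Together with the case $j=2$, this gives

$$
\begin{aligned}
|\nabla\tilde u(s,x+z)-\nabla\tilde u(s,x)|&\le|z|\big(C\varpi(x)+|H_{|z|^2}(s,x)|\big),\\
|H_\delta(s,x)-H_{\delta'}(s,x)|&\le C\varpi(x)\,|\log(\delta/\delta')|.
\end{aligned}\tag{B.7}
$$

Take $(s,x)=(0,0)$ and note that $H_1=0$. This proves (b) for $|z|\le1$, and (a) covers $|z|>1$. It also shows that $\tilde G\le C\varpi+\sup_\delta|H_\delta|$.

**(c)** *Step 1: a Hessian bound along Brownian motion.* Let $c_k(r)$ be the $L^2$ norm of the degree-$k$ Hermite component of $F(r,W_r)$. The corresponding component of $\mathsf P_{r-s}F(r)(W_s)$ has norm $(s/r)^{k/2}c_k(r)$. Taking the Hessian, in Hilbert–Schmidt norm, multiplies this by $\sqrt{k(k-1)}/s$ and preserves orthogonality between degrees.

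Fix $\epsilon>0$ and put $\zeta(s)=|H_\epsilon(s,W_s)|_{\mathrm{HS}}$. Extend $c_k$ by zero after $h$. Substituting $r=sv$ gives

$$\mathbb E\zeta(s)^2\le\sum_{k\ge2}k(k-1)\Big(\int_1^\infty v^{-k/2}c_k(sv)\,dv\Big)^2.$$

By Minkowski's inequality, the inner integral has $L^2(ds)$ norm at most $\frac2{k-1}\|c_k\|_{L^2}$. Therefore, uniformly in $\epsilon$,

$$\mathbb E\int_0^h\zeta^2ds\le8\,\mathbb E\int_0^hF(r,W_r)^2dr.\tag{B.8}$$

*Step 2: the supremum over truncations.* This step follows the idea of Cotlar's inequality. For $\delta\ge\epsilon$, averaging (B.7) gives

$$|H_\delta|\le C\varpi+\Big|\frac1\delta\int_0^\delta H_{\epsilon+r}\,dr\Big|.$$

By the semigroup property, $H_{\epsilon+r}(s,W_s)=\mathbb E[H_\epsilon(s+r,W_{s+r})\mid W_s]$. Hence

$$\sup_{\delta\ge\epsilon}|H_\delta(s,W_s)|\le C\varpi(W_s)+\mathbb E\Big[\sup_{\delta>0}\frac1\delta\int_s^{s+\delta}\zeta\,dr\,\Big|\,W_s\Big].$$

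Apply Jensen's inequality, the one-dimensional Hardy–Littlewood inequality and (B.8), and let $\epsilon\downarrow0$. Steps 1 and 2 apply equally to Brownian motion started at any $(s,x)$, so

$$\mathbb E\int_s^h\tilde G(r,x+W_{r-s})^2dr\le Ch\,\varpi(x)^2.\tag{B.9}$$

*Step 3: a second moment.* We use the Garsia–Neveu argument. Let $\tilde{\mathcal A}_s=\int_0^s(\tilde G\wedge n)^2(r,W_r)\,dr$. By (B.9) and the Markov property,

$$\mathbb E\tilde{\mathcal A}_h^2\le Ch\,\mathbb E\int_0^h\varpi(W_s)^2\,d\tilde{\mathcal A}_s\le Ch\,\big\|\sup_{s\le h}\varpi(W_s)^2\big\|_{L^2}\,\|\tilde{\mathcal A}_h\|_{L^2}.$$

Letting $n\to\infty$ gives $\|\int_0^h\tilde G(s,W_s)^2ds\|_{L^2}\le Chm$.

*Step 4: adding the drift.* Start $Z$ at $y$. Then $Z-\psi=W+\int\tilde\eta\,ds$, and Grönwall's lemma gives $|\tilde\eta|\le C(\sqrt m+\sup_{s\le h}|W_s|)$. The coordinates of $W$ are independent, so for small $h$,

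$$\mathbb E\exp\Big(3\int_0^h|\tilde\eta|^2ds\Big)\le e^{Chm}.$$

Let $\mathbb Q$ be the Girsanov measure under which $Z-\psi$ is Brownian. By Cauchy–Schwarz,

$$\mathbb E_{\mathbb Q}\Big(\frac{d\mathbb P}{d\mathbb Q}\Big)^2=\mathbb E\,e^{\int\tilde\eta\,dW+\frac12\int|\tilde\eta|^2}\le\Big(\mathbb E\,e^{3\int|\tilde\eta|^2}\Big)^{1/2}\le e^{Chm}.$$

A second application of Cauchy–Schwarz, with Step 3, gives $\mathbb E\mathcal A_h\le\chi$.

The starting point $(t,y)$ was arbitrary. Thus the conditional expectation of $\mathcal A_h-\mathcal A_t$, given the past at time $t$, is at most $\chi$. Approximate $S$ from below by adapted step processes, and condition at each jump time. This gives $\mathbb E\int S\,d\mathcal A\le\chi\mathbb ES_h$. Taking $S=\mathcal A$ gives the last claim. ∎

The next lemma is a quadrature estimate of the kind used in [7]. We need it with explicit dependence on the dimension, irregular grids, and drifts that are only square-integrable.

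**Lemma B.2.** *Let $h,\gamma\le1$, let $|g|\le1$ be Borel on $[0,h]\times\mathbb R^m$, and let $s\mapsto\bar s\in[(s-\gamma)_+,s]$ be deterministic and Borel. If $Z_0$ is deterministic and $dZ=v\,ds+dW$ with $v$ adapted, then*

$$\mathbb E\sup_{t\le h}\Big|\int_0^t\big(g(s,Z_s)-g(s,Z_{\bar s})\big)ds\Big|^2\le Cm^2\gamma\Big(1+\mathbb E\int_0^h|v|^2ds\Big).$$

*Proof.* Call the integral $\Theta_t$. First let $v=0$, and put

$$V_t=\int_{(t+2\gamma)\wedge h}^h(\mathsf P_{s-t}-\mathsf P_{\bar s-t})g(s,\cdot)\,ds.$$

By (B.6), $|\partial_r\mathsf P_rg|\le Cm/r$ and $|\nabla\partial_r\mathsf P_rg|\le Cmr^{-3/2}$. In the integral, $\bar s-t\ge(s-t)/2$. Hence

$$|V_t|\le Cm\gamma\log(e/\gamma)\le Cm\sqrt\gamma,\qquad|\nabla V_t|\le Cm\sqrt\gamma.$$

The martingale $\mathcal M_t=\mathbb E[\Theta_h\mid Z_s,\ s\le t]$ satisfies $|\mathcal M_t-\Theta_t-V_t(Z_t)|\le4\gamma$. For $t'=(t+\gamma)\wedge h$, the increment $\mathcal M_{t'}-\mathcal M_t$ is therefore the conditionally centered variable $V_{t'}(Z_{t'})$ plus a centered variable bounded by $12\gamma$. By Gaussian concentration, it is conditionally sub-Gaussian with variance proxy $Cm^2\gamma^2$.

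There are at most $2/\gamma$ such increments, so $\mathcal M_h-\mathcal M_0$ is sub-Gaussian with proxy $Cm^2\gamma$. Also $|\mathcal M_0|$ and $|\mathcal M_t-\Theta_t|$ are at most $Cm\sqrt\gamma$. Doob's inequality gives

$$\mathbb E\exp\Big(\frac{\sup_t\Theta_t^2}{Cm^2\gamma}\Big)\le C.$$

For general $v$, the law of $Z$ has relative entropy at most $\frac12\mathbb E\int|v|^2ds$ with respect to Wiener measure started at $Z_0$ [18]. The inequality $\mathbb E_{\mathbb P}F\le\mathrm{KL}(\mathbb P\|\mathbb Q)+\log\mathbb E_{\mathbb Q}e^F$ completes the proof. ∎

## C Proofs for the Applications

### C.1 Nonlinear and rank-based interactions

*Proof of Corollary 1.* Work componentwise and rescale affinely, so that $F$ takes values in $(0,1)$. Constants can be absorbed into $K_1$.

We use the following theorem of Nacu and Peres [19]. Let $f$ be real-analytic on a closed interval in $(0,1)$, with values in $(0,1)$. Then there is an algorithm that reads independent coins of unknown bias $p$ in that interval and outputs a coin of bias $f(p)$. The number $\mathsf T$ of coins it reads has exponential tails for each $p$.

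Apply this to $f(p)=F(4p-2)$ on $[\frac14,\frac34]$. Changing $p$ to $p'$ multiplies the probability of a word of length $r$ by at most $\max(\frac{p'}p,\frac{1-p'}{1-p})^r$. By compactness, $\mathbb P_p(\mathsf T\ge r)\le C\varrho^r$ uniformly in $p$, for some $\varrho<1$.

Let $\alpha_r(j)$ be the fraction of words of length $r$ with $j$ ones on which the algorithm stops at time $r$ and outputs $1$. Let $\mathsf S$ count the ones among $r$ independent coins with biases $\frac12+\frac14\varphi(x,y_l)$. Define

$$K_r(x,y_1,\dots,y_r)=\mathbb E\,\alpha_r(\mathsf S).$$

If the $y_l$ are independent with law $\mu$, the coins are independent with common bias $p=\frac12+\frac14\int\varphi(x,y)\mu(dy)$. So $\sum_r\int K_r\,d\mu^{\otimes r}=f(p)$, as required.

For fixed $y_1,\dots,y_r$, let $\bar p$ be the mean bias. The Chernoff–Hoeffding bound and the standard lower bound on binomial coefficients give

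$$\mathbb P(\mathsf S=j)\le e^{-r\,\mathrm{KL}(j/r\|\bar p)}\le(r+1)\,\mathbb P(\mathrm{Bin}(r,\bar p)=j).$$

Hence $0\le K_r\le(r+1)\mathbb P_{\bar p}(\mathsf T=r)\le C(r+1)\varrho^r$. Assumption 1 holds for any $0<a<\log(1/\varrho)$. ∎

### C.2 Two-layer networks

*Proof of Corollary 2.* **The assumptions.** For the square loss, the drift has one bounded kernel $K_1$. For the logistic loss, apply Corollary 1 to $\partial_s\ell(\cdot,\pm1)$ after rescaling. Then multiply by $\kappa'(\langle z,x\rangle)z$ and average over the data. In both cases $a,M$ depend only on the bounds for $\kappa$, $\kappa'$ and the data.

The drift is dissipative, the minibatch noise is bounded, there is no bias, and (R) holds. To apply Theorem 2(iii), it remains to prove contraction towards

$$\pi^N(dx)\propto\exp\Big(-\frac2{\sigma^2}\Big(N\mathcal R(\mu_x)+\frac\lambda2|x|^2\Big)\Big)dx.$$

**Contraction.** We use [20, Theorem 3]. For a convex, Lipschitz and smooth loss, and neurons that are Lipschitz in their parameter, $\pi^N$ satisfies a log-Sobolev inequality. Its constant depends only on those Lipschitz and smoothness constants, on $\lambda$ and on $\sigma$. The square loss qualifies after modification outside the bounded range of the network.

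First replace $\kappa$ by a mollification, and let $\mathsf S_t$ be the Markov semigroup of (Sys). By (2),

$$|\nabla\mathsf S_tg|^2\le C\,\mathsf S_t|\nabla g|^2\qquad(t\le1),$$

with $C$ independent of the mollification. We now follow [21]. For smooth $g$ bounded above and away from zero, and $x_s=y+s(x-y)$,

$$\frac d{ds}\mathsf S_s(\log\mathsf S_{1-s}g)(x_s)\le-\frac{\sigma^2}2\mathcal I_s+C|x-y|\sqrt{\mathcal I_s}\le C|x-y|^2,$$

where $\mathcal I_s=\mathsf S_s|\nabla\log\mathsf S_{1-s}g|^2(x_s)$. So $\mathsf S_1\log g(x)\le\log\mathsf S_1g(y)+C|x-y|^2$. The variational formula and joint convexity of relative entropy give

$$\mathrm{KL}(\Phi_1\nu\|\pi^N)\le C\,\mathcal W_2^2(\nu,\pi^N).$$

The log-Sobolev inequality gives exponential decay of entropy and, by the Otto–Villani theorem, Talagrand's inequality. Therefore

$$\mathcal W_2^2(\Phi_t\nu,\pi^N)\le Ce^{-t/C}\,\mathcal W_2^2(\nu,\pi^N),\qquad t\ge1.\tag{C.1}$$

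Now remove the mollification at fixed $N$. The drifts converge Lebesgue-almost everywhere, with bounded differences. By Girsanov's theorem, the laws at time $t$ converge in total variation. The Gibbs laws converge in total variation and in $\mathcal W_2$ by dominated convergence. So invariance of $\pi^N$ passes to the limit, and so does (C.1), by lower semicontinuity. Theorem 2(iii) yields $\frac1N\mathcal W_2^2(\operatorname{law}x_k,\pi^N)\le C\gamma_k$.

**The mean-field limit.** This step follows [22]. The minimizer satisfies $\mu_*\propto\exp(-\frac2{\sigma^2}(\delta\mathcal R(\mu_*)+\frac\lambda2|\cdot|^2))$, where $\delta\mathcal R$ is the first variation. Hence $\pi^N\propto e^{-\Psi}\mu_*^{\otimes N}$, with

$$\Psi(x)=\frac{2N}{\sigma^2}\Big(\mathcal R(\mu_x)-\mathcal R(\mu_*)-\int\delta\mathcal R(\mu_*)\,d(\mu_x-\mu_*)\Big).$$

Since $0\le\partial_s^2\ell\le1$, we have $0\le\Psi\le N\sigma^{-2}\,\mathbb E_z(g_{\mu_x}(z)-g_{\mu_*}(z))^2$. Thus

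$$\mathrm{KL}(\mu_*^{\otimes N}\|\pi^N)\le\int\Psi\,d\mu_*^{\otimes N}\le\sigma^{-2}\sup|\kappa|^2.$$

Talagrand's inequality gives $\mathcal W_2^2(\mu_*^{\otimes N},\pi^N)\le C$. The triangle inequality completes the proof. ∎
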